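\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact*}{Fact}
\newtheorem*{summary*}{Prior Work}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\eqv}{\mathrm{eq}}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\supp}{supp}
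\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\title{On Universality of Deep Equivariant Networks with Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universality theorems under separation constraints control the values of an equivariant network, while many applications use its derivatives.
For every $r$, we determine which functions equivariant networks approximate together with $r$ derivatives.
The result covers all finite groups, all depths, and all layer spaces spanned by nonnegative matrices, followed by a readout.
For one derivative, the criterion is entry-wise separation: deep invariant networks approximate a function and its gradient exactly when deep equivariant networks approximate that gradient.
Each further derivative imposes a strictly stronger requirement, which neither depth nor width can compensate.
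For some groups, uniform universality needs a hidden representation of polynomial size, while smooth universality needs one whose size is exponential in a power of the input dimension.
For invariant graph networks, separation-constrained universality fails for gradients at every tensor order, and $r$ derivatives of a function approximable at order two require order $\Theta(r)$ in the worst case.
\end{abstract}

\section{Introduction}

Equivariant layers build a known symmetry into a model \citep{cohen}.
The theory of their expressivity asks what else they build in.
For uniform approximation there is now a general answer.
\citet{ppltw} prove that, once a readout is attached, the only obstruction is the inability to separate inputs, and that for equivariant outputs separation must be tested one entry at a time.
They also show that the class of approximable functions stops growing at a finite depth.

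Many invariant networks, however, are trained in order to be differentiated.
A learned energy is used through its gradient, the force, and through its Hessian \citep{schnet}.
Energy-based generative models, neural solvers for differential equations and Sobolev training \citep{czarnecki} also depend on derivatives.
For fully connected networks this raises no new issue, since any smooth non-polynomial activation approximates all derivatives at once \citep{hornik,pinkus}.
One might expect the same under symmetry: if a smooth function is a uniform limit of networks, then its derivatives should be approximable too.

We show that this expectation is false, including for standard graph networks, and we prove the theorem that replaces it.
Separation is the first of an infinite sequence of constraints, one for each order of differentiation.
The second is entry-wise separation.
That notion was introduced to describe equivariant outputs, and it turns out to govern the gradients of \emph{invariant} networks as well.
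At the far end of the sequence, the architecture must generate the whole ring of invariant polynomials.

Our contributions are the following.
\begin{itemize}
\item We prove a \emph{jet-constrained universality theorem} (Theorem~\ref{th:jets}). A map is approximable with $r$ derivatives if and only if its Taylor polynomials can be interpolated on each separation class separately. For deep networks we describe these Taylor polynomials explicitly (Proposition~\ref{prop:explicit}).
\item We show that gradients of deep invariant networks approximate exactly the conservative fields that deep equivariant networks approximate (Theorem~\ref{th:gradient}).
\item We show that $r$ additional input indices in the hidden representation always recover $r$ derivatives (Theorem~\ref{th:lift}). Without enlarging the representation, universality can fail at any prescribed derivative (Theorem~\ref{th:strict}), and the necessary enlargement can be exponential (Theorem~\ref{th:exp}).
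\item For invariant graph networks, we determine the tensor order needed for $r$ derivatives up to a constant factor (Theorem~\ref{th:graphs}).
\end{itemize}

\section{Related Work}

Unconstrained universality is known for high-order tensors \citep{maronuniv}, regular representations \citep{ravanbakhsh} and networks on sets \citep{segol}.
Universality relative to a separation relation was developed for graphs by \citet{chen}, \citet{azizian} and \citet{geerts}, and for general finite groups by \citet{pacsep,pacuniv,ppltw}.
Recent work adds approximation rates \citep{siegel} and degree bounds for separating invariants \citep{hordan}.
These results concern function values.
Separating invariants can be far fewer than generating ones \citep{derksen,dym}, and \citet{puny} study which polynomials a graph network computes.

Derivatives have been considered from other angles.
\citet{pozdnyakov} observe that atomic descriptors can have degenerate Jacobians that symmetry does not explain.
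\citet{bigi} compare forces obtained from an energy with forces predicted directly.
\citet{eitan} use derivatives of a graph network as features and relate them to node marking; the same link underlies our Theorem~\ref{th:lift}.
To our knowledge, the closure of these architectures in a norm involving derivatives had not been characterized.

In analysis, \citet{nachbin49} characterized the dense subalgebras of $\cC^r$, and \citet{whitney} described the closure of an ideal through its Taylor polynomials.
Closures of subalgebras that are not dense are harder to describe; see \citet{nachbin78}, and \citet{tougeron} and \citet{allan} for $r=\infty$.
Our Lemma~\ref{lem:whitney} follows Whitney's induction, with cutoffs that the network must compute itself.
Our lower bounds use the gadgets of \citet{cfi} and \citet{gurevich}, expansion as in \citet{bsw}, and a counting argument of the kind used for the permanent by \citet{jerrum}.

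\section{Preliminaries}

\subsection{Groups, Layer Spaces and Networks}

We use the framework of \citet{ppltw}.
A finite group $G$ acting on a finite set $X$ acts on $\R^X$ by $ge_x=e_{gx}$.
We call the elements of $X$ \emph{sites}, write $G_x$ for the stabilizer of $x$, and write $\one$ for the all-ones vector.
Equivariant linear maps are called \emph{filters}, and $\Aff_G(\R^X,\R^Y)$ is the space of equivariant affine maps.
The $x$-th entry of a map $f$ with values in $\R^X$ is $f_x$.

\begin{definition}[Layer Spaces]
A \emph{layer space} $M\subseteq\Aff_G(\R^X,\R^Y)$ consists of the maps $v\mapsto\sum_i a_i\phi^i v+b$, where $\phi^1,\dots,\phi^k$ are fixed filters, the $a_i$ are real, and $b$ is any $G$-invariant vector.
It is \emph{nonnegative} if the $\phi^i$ can be chosen with nonnegative entries.
\end{definition}

The weights $a_i$ always have arbitrary signs.
The full space $\Aff_G(\R^X,\R^Y)$ is nonnegative, because the indicator matrices of the orbits on $Y\times X$ span all filters.
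Convolutions of any filter width are nonnegative too.
We write $I=\Aff_G(\R^X,\R)$ for pooling, and $C=\{v\mapsto av+b\}$ for the convolutions of width one.
On a single site, $C$ is the fully connected layer $L=\Aff(\R,\R)$.

Fix a smooth non-polynomial activation $\sigma$, such as $\tanh$, softplus, GELU or SiLU, applied entry-wise.
An $M$-layer with $h$ input channels and $h'$ output channels is a map $(v_j)_{j\le h}\mapsto(\sum_j\psi_{ij}(v_j))_{i\le h'}$ with all $\psi_{ij}\in M$.
Given layer spaces $M_i\subseteq\Aff_G(\R^{X_{i-1}},\R^{X_i})$, let $\cN(M_1,\dots,M_d)$ be the set of networks that apply an $M_1$-layer, \dots, an $M_d$-layer, with $\sigma$ between consecutive layers.
Input and output have one channel, and the hidden widths are arbitrary.
Running networks in parallel shows that this set is a vector space.
Throughout, $V=\R^{X_0}$ is the input space.

\subsection{Smooth Universality Classes and Separation}

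For $r\in\{0,1,\dots,\infty\}$, convergence in $\cC^r$ means uniform convergence on compact sets of all derivatives of order at most $r$.
We write $\cC^r_G(V,W)$ for the equivariant maps of class $\cC^r$, and $\cC^r_G(V)$ for the invariant functions.
Unless stated otherwise, $r$ is finite.
The \emph{$r$-jet} of $f$ at $v$ is its Taylor polynomial of degree $r$ at $v$.

\begin{definition}[Smooth Universality Classes]
The class $\cU^r(M_1,\dots,M_d)$ is the closure of $\cN(M_1,\dots,M_d)$ in $\cC^r$.
For an output site $x$, the \emph{entry-wise separation relation} $\rho_x$ consists of the pairs $(v,w)$ such that $\eta_x(v)=\eta_x(w)$ for every network $\eta$.
\end{definition}

\begin{summary*}
The following results are our starting point.
\begin{enumerate}
\item \citet[Theorem~4.1]{pinkus}: the functions $z\mapsto\sigma(w\cdot z+b)$ span a dense subspace of $\cC^r(\R^s)$, for all $r$ and $s$.
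\item \citet[Theorems~1 and~3]{ppltw}: $\cU^0(M_1,\dots,M_d,C)$ consists of the continuous equivariant maps $f$ such that each $f_x$ is constant on the classes of $\rho_x$.
\item \citet[Corollary~1]{ppltw}: when a final layer space containing the identity is repeated, the class $\cU^0$ stabilizes after finitely many repetitions.
\end{enumerate}
\end{summary*}

\section{Jet-constrained Universality}

We first treat an arbitrary fixed architecture with a readout.
Invariant networks are the case in which $X_d$ is a point and $C=L$.

\begin{theorem}\label{th:jets}
Let $M_1,\dots,M_d$ be layer spaces, with $M_2,\dots,M_d$ nonnegative.
A map $f\in\cC^r_G(V,\R^{X_d})$ belongs to $\cU^r(M_1,\dots,M_d,C)$ if and only if, for every $x\in X_d$ and every class $S$ of $\rho_x$, there is a network $\eta\in\cN(M_1,\dots,M_d,C)$ such that $\eta_x$ and $f_x$ have the same $r$-jet at every point of $S$.
\end{theorem}

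The network may depend on $S$ in an arbitrary way.
For $r=0$ the condition says that $f_x$ is constant on $S$, so we recover Prior Work~2 for these layers.
Membership in $\cU^\infty$ is equivalent to the condition for all finite $r$.
To prove the theorem, we replace $\sigma$ by arbitrary smooth nonlinearities.

\begin{definition}[Features]
Set $\cF_0=\cP_0=\{\id_V\}$.
For $i\ge1$, the \emph{features} in $\cF_i$ are the maps
\[
\Theta(\psi_1\circ F_1,\dots,\psi_s\circ F_s)\colon V\to\R^{X_i},\qquad \psi_j\in M_i,\quad F_j\in\cF_{i-1},
\]
where $\Theta\in\cC^\infty(\R^s)$ acts entry-wise.
The \emph{polynomial features} $\cP_i$ are defined in the same way, with $\Theta$ polynomial and $F_j\in\cP_{i-1}$.
\end{definition}

\begin{lemma}\label{lem:features}
We have $\cN(M_1,\dots,M_d,C)\subseteq\cF_d$.
For every $r\le\infty$, both $\cF_d$ and $\cP_d$ have closure $\cU^r(M_1,\dots,M_d,C)$.
\end{lemma}

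In particular, the classes do not depend on $\sigma$, and entry-wise products or smooth gates do not enlarge them.
The analytic step is the next lemma.

\begin{lemma}\label{lem:whitney}
Let $\Lambda_1,\dots,\Lambda_m$ be linear maps from a finite-dimensional space $V$ to $\R^k$, with trivial common kernel, and let $\omega_1,\dots,\omega_m>0$.
Put
\[
\nu_v=\sum_i\omega_i\,\delta_{\Lambda_iv},\qquad [v]=\{w\in V:\nu_w=\nu_v\}.
\]
Let $\cB$ be the algebra of functions $v\mapsto\Theta(\int g_1\,d\nu_v,\dots,\int g_s\,d\nu_v)$, with $\Theta$ and the $g_j$ smooth.
Let $\cA\subseteq\cC^\infty(V)$ be a vector space with $\cB\cA\subseteq\cA$.
Suppose that $f\in\cC^r(V)$ and that, for every $v$, some $a\in\cA$ has the same $r$-jets as $f$ on the finite set $[v]$.
Then $f$ lies in the $\cC^r$ closure of $\cA$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:jets}.

\begin{proof}[Proof of Theorem~\ref{th:jets}]
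Fix $x$ and let $\cA=\{F_x:F\in\cF_d\}$.
A smooth function of finitely many elements of $\cA$ is again in $\cA$.
By Lemma~\ref{lem:features}, $\cA$ has separation relation $\rho_x$.

For $y\in X_1$, let $\Lambda_yv=((\phi^1v)_y,\dots,(\phi^kv)_y)$, where the $\phi^j$ span the filters of $M_1$.
For $i\ge2$, let $\Phi_i$ be the sum of the nonnegative filters spanning those of $M_i$.
Let $\omega$ be row $x$ of $\Phi_d\cdots\Phi_2$, the empty product being the identity.
No cancellation occurs in this product.
Hence, by induction on the depth, the functions in $\cA$ depend only on those $\Lambda_yv$ with $\omega_y>0$.
They are therefore invariant under translation by the common kernel $N$ of these maps.
Moreover, $\cA$ contains $v\mapsto\sum_y\omega_y\,g(\Lambda_yv)$ for every smooth $g$.
On $V/N$ we are thus in the setting of Lemma~\ref{lem:whitney}, with $\cB\subseteq\cA$, and each finite set $[v]$ is a union of classes of $\rho_x$.

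It follows that the $r$-jets of the functions $\eta_x$ along a class form a finite-dimensional space.
Such a space is closed under pointwise limits, which proves necessity.

Conversely, let $f$ satisfy the condition.
Then $f_x$ is constant on classes, so it descends to $V/N$.
Write $[v]=S_1\sqcup\dots\sqcup S_q$ as a union of classes, and let $a_l\in\cA$ match the jets of $f_x$ on $S_l$.
Finitely many elements of $\cA$ separate these classes.
Composing them with bump functions gives $b_l\in\cA$ equal to $1$ near $S_l$ and to $0$ near the other classes.
Then $\sum_lb_la_l$ matches the jets of $f_x$ on $[v]$.
By Lemma~\ref{lem:whitney}, $f_x$ is a $\cC^r$ limit of $x$-th entries of features.

Do this for one $x$ in each orbit, multiply the approximating features by the indicator of that orbit, and add.
The results lie in $\cF_d$, because orbit indicators are biases.
They converge to $f$, because every equivariant map satisfies $F_{gx}(v)=F_x(g^{-1}v)$.
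Lemma~\ref{lem:features} completes the proof.
\end{proof}

\section{Smooth Universality of Deep Networks}

We now let the depth grow, so that only the hidden representation remains fixed.
A \emph{backbone} is a finite $G$-set $X\supseteq X_0$, and $\iota\colon V\to\R^X$ is the inclusion.
With $M_1=\Aff_G(V,\R^X)$, $M=\Aff_G(\R^X,\R^X)$ and $M'=\Aff_G(\R^X,V)$, define
\[
\cU^r_\inv(X)=\bigcup\cU^r(M_1,M,\dots,M,I,L),\qquad
\cU^r_\eqv(X)=\bigcup\cU^r(M_1,M,\dots,M,M',C),
\]
where the unions run over all depths.
The backbone is \emph{$\cC^r$-universal} if $\cU^r_\inv(X)=\cC^r_G(V)$.
An architecture whose hidden sets vary, or whose layer spaces are smaller, is simulated by any backbone containing those sets.
Our lower bounds therefore apply to it as well.
The proofs for this section are in Appendices~\ref{app:deep} and~\ref{app:lower}.

\subsection{Colors and Jets}

Let $\cF(X)$ be the set of features of all depths.
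It is the smallest set of maps $V\to\R^X$ that contains $\iota$ and is closed under $M$ and under smooth entry-wise functions.
Let $\cP(X)$ be its polynomial analogue.
A function $a$ is an \emph{invariant feature} if $a\one\in\cF(X)$, and $\cP_\inv(X)$ is the algebra of those $a$ with $a\one\in\cP(X)$.
The saturation in Prior Work~3 extends to all derivatives simultaneously.

\begin{prop}\label{prop:saturation}
There is a depth, independent of $r\le\infty$, at which both unions above are attained.
The classes $\cU^r_\inv(X)$ and $\cU^r_\eqv(X)$ are the closures of $\cP_\inv(X)$ and $\iota^\top\cP(X)$.
\end{prop}

Write $(v,x)\approx(w,y)$ if $F_x(v)=F_y(w)$ for all $F\in\cF(X)$, and call the equivalence classes \emph{colors}.
Colors record the entry-wise separation reached at large depth.
Indeed, equal colors force $y=gx$ for some $g\in G$, and $(v,x)\approx(w,gx)$ means $(v,g^{-1}w)\in\rho_x$.
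Write $v\approx w$ if all invariant features agree at $v$ and $w$.
The classes of this relation are the \emph{separation classes}.
They are finite, since power sums of the entries are invariant features.

\begin{definition}[Colored Polynomials]
Let $S\subset V$ be finite.
A \emph{color function} on $S$ is a map $\kappa\colon S\to\R^X$ such that $\kappa_x(w)$ depends only on the color of $(w,x)$.
Let $\cT(S)$ be the smallest set of maps $S\times V\to\R^X$ that contains $(w,u)\mapsto\iota u$ and all color functions, and is closed under sums, entry-wise products and filters.
\end{definition}

\begin{prop}\label{prop:explicit}
A function $f\in\cC^r(V)$ lies in $\cU^r_\inv(X)$ if and only if, for every separation class $S$ and every $0\le j\le r$, the map $(w,u)\mapsto D^jf(w)[u,\dots,u]\,\one$ lies in $\cT(S)$.
\end{prop}

In each degree in $u$, the space $\cT(S)$ is finite-dimensional and is obtained from the colors by linear algebra.

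\subsection{Gradients and Entry-wise Separation}

In degree one, the criterion takes a simple form.

\begin{theorem}\label{th:gradient}
For every backbone $X$ and every $f\in\cC^1(V)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $f\in\cU^1_\inv(X)$.
\item $\nabla f\in\cU^0_\eqv(X)$.
\item $\partial_xf(v)=\partial_yf(w)$ whenever $x,y\in X_0$ and $(v,x)\approx(w,y)$.
\end{enumerate}
\end{theorem}

Thus, on a given backbone and at sufficient depth, learning an energy and learning the force directly reach exactly the same conservative fields.

\begin{example}[Regular Graphs]
Let $G=S_n$ and $X=X_0=[n]^2$, and let $v$ be the adjacency matrix of a regular graph.
The span of the identity, $v$ and the all-ones matrix is preserved by $M$ and by entry-wise functions.
Hence all diagonal sites of $v$ have the same color.
Every function in $\cU^1_\inv(X)$ therefore has the same derivative at $v$ with respect to each node feature, even if the graph has no nontrivial automorphism.
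\end{example}

\begin{corollary}\label{cor:levels}
A backbone $X$ is
\begin{enumerate}[label=(\roman*)]
\item $\cC^0$-universal if and only if $\cP_\inv(X)$ separates the $G$-orbits in $V$;
\item $\cC^1$-universal if and only if $\cU^0_\eqv(X)=\cC^0_G(V,V)$;
\item $\cC^\infty$-universal if and only if $\cP_\inv(X)$ is the whole ring of invariant polynomials.
\end{enumerate}
If $X$ is $\cC^r$-universal, then $\cP_\inv(X)$ contains all invariant polynomials of degree at most $r$.
\end{corollary}

For sets, where $G=S_n$ and $X=X_0=[n]$, all these properties hold, because power sums generate the symmetric polynomials.
In general they differ, as we show next.

\subsection{The Cost of Derivatives}

Enlarging the hidden representation always repairs the loss.

\begin{theorem}\label{th:lift}
Let $X$ and $Y$ be backbones such that $Y$ contains a copy of the $G$-set $X\times X_0^r$.
Then $\cC^r(V)\cap\cU^0_\inv(X)\subseteq\cU^r_\inv(Y)$.
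\end{theorem}

Some enlargement can be necessary at every order, even when there is no separation constraint at all.

\begin{theorem}\label{th:strict}
For every $r\ge0$ there are a group acting on $4r+8$ input sites and a backbone that is $\cC^r$-universal but not $\cC^{r+1}$-universal.
\end{theorem}

For $r=0$ the group has order eight.
By Corollary~\ref{cor:levels}, its backbone is universal for continuous invariant functions, yet at no depth is it universal for continuous equivariant maps $V\to V$.
The next result allows any choice of backbone.

\begin{theorem}\label{th:exp}
For every prime $p\ge5$ there is an abelian group acting on fewer than $p^3$ input sites such that some $\cC^0$-universal backbone has $O(p^5)$ sites, while every $\cC^{p-1}$-universal backbone has at least $2^{(p-1)/6}$ sites.
\end{theorem}

Finally, consider the invariant graph networks of \citet{maronign}.
Here $G=S_n$ and $X_0=[n]^2$, so that an input is a weighted graph with node features on the diagonal.
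The backbone of order $k\ge2$ is $[n]^k$, which contains $X_0$ through $(i,j)\mapsto(i,j,\dots,j)$.
Put $\cI^r_{k,n}=\cU^r_\inv([n]^k)$.

\begin{theorem}\label{th:graphs}
There is a constant $c>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $k\ge2$, $n$ and $r$, every function of class $\cC^r$ in $\cI^0_{k,n}$ lies in $\cI^r_{k+2r,n}$.
\item For every $k\ge2$ there are $n$ and a smooth $f\in\cI^0_{k,n}$ with $f\notin\cI^1_{k,n}$.
\item For every sufficiently large $r$ there are $n\le44r$ and a smooth $f\in\cI^0_{2,n}$ with $f\notin\cI^r_{k,n}$ for all $2\le k\le cr$.
\end{enumerate}
\end{theorem}

By (i) and (iii), the order needed to approximate every smooth function in $\cI^0_{2,n}$ with $r$ derivatives, for all $n$, is $\Theta(r)$.
The separation power of these networks is that of the Weisfeiler--Leman hierarchy, with order two at its first level \citep{geerts}.
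The target in (iii) respects that first level, yet approximating its derivatives requires an order linear in the number of nodes.

\section{Limitations}

We treat finite groups, permutation representations and smooth activations.
Rotations and ReLU networks are outside this setting.
For $r\ge1$, we have not characterized layer spaces that lack a nonnegative spanning set.
The results give no approximation rates and do not address training.
The errors we exhibit are measured uniformly on compact sets and occur at particular inputs, so they need not be large on average under a given data distribution.
The constant $c$ in Theorem~\ref{th:graphs} is small, and the exact cost of each derivative remains open.

\section{Conclusions}

Separation determines which values a deep equivariant network can approximate, and jets along separation classes determine which derivatives it can approximate.
The resulting conditions run from orbit separation, through entry-wise separation, to generation of the invariant ring, and no two of them coincide.
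Depth saturates for all of them at once.
When a model will be differentiated, its hidden representation should therefore be chosen with the order of differentiation in mind.

\appendix

\section{Jet-constrained Universality}\label{app:jets}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
By induction, each channel of the $i$-th hidden layer lies in $\cF_i$.
The output is a linear combination of such channels for $i=d$, plus an invariant vector, so it lies in $\cF_d$.
Composition is continuous in $\cC^\infty$, and polynomials are dense in $\cC^\infty(\R^s)$.
Hence $\cP_d$ is dense in $\cF_d$.

It remains to approximate $\Theta(\psi_1\circ F_1,\dots,\psi_s\circ F_s)\in\cF_d$ by networks, which we do by induction on $d$.
If $d>1$, approximate each $F_j$ by some $\eta_j\in\cN(M_1,\dots,M_{d-1},C)$, and run these networks in parallel.
A map in $C$ followed by a map in $M_d$ lies in $M_d$.
So $(\psi_j\circ\eta_j)_j$ is an $M_d$-layer applied to the last hidden layer.
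If $d=1$, then $(\psi_j)_j$ is already an $M_1$-layer.
Now use Prior Work~1 to replace $\Theta(z)$ by $\sum_la_l\sigma(w_l\cdot z+b_l)$.
The inner affine maps are absorbed into the $M_d$-layer, and the outer sum is a $C$-layer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:whitney}]
Use the norm $\|v\|=\max_i|\Lambda_iv|$, which is constant on each set $[v]$.
The map $\Lambda=(\Lambda_i)_i$ is injective.
For any map $\tau\colon[m]\to[m]$, put
\[
\Lambda^\tau=(\Lambda_{\tau(i)})_i,\qquad D_\tau=\{v:\Lambda^\tau v\in\Lambda(V)\},\qquad T_\tau=\Lambda^{-1}\Lambda^\tau\colon D_\tau\to V.
\]
Every element of $[v]$ has the form $T_\tau v$.
Let $\cD$ be the finite family of subspaces $D_\tau$ and $\ker(\Lambda_i-\Lambda_j)$.
Let $e(v)$ be the dimension of the space of $r$-jets of $\cA$ along $[v]$.
The \emph{type} of $v$ consists of $e(v)$ and the set of members of $\cD$ containing $v$.
There are finitely many types.

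The hypothesis on $f$ is preserved under multiplication by $\cB$.
Multiplying by cutoff functions of $\int|t|^2\,d\nu_v(t)$, we may assume that $f$ is supported in a compact set $K$.
We argue by induction on the number of types occurring in $K$.
If there are none, then $f=0$.

\emph{Step 1: a compact set of one type.}
Choose a point of $K$ lying in as many members of $\cD$ as possible.
Let $\cD_0$ be the set of these members and $E$ their intersection.
Every $z\in K\cap E$ lies in exactly the members of $\cD_0$.
For such a $z$, let $J$ be the set of maps $\tau$ with
\[
D_\tau\in\cD_0\qquad\text{and}\qquad\sum_i\omega_i\,\delta_{\Lambda_{\tau(i)}z}=\nu_z.
\]
The last identity depends only on which of the points $\Lambda_iz$ coincide, and it survives further coincidences.
Thus $J$ does not depend on $z$, and for $\tau\in J$ the identity holds throughout $E$.
Consequently $T_\tau$ is a linear isometry on $E$ for $\tau\in J$, and $[z]=\{T_\tau z:\tau\in J\}$ for $z\in K\cap E$.

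It follows that $e$ is lower semicontinuous on $K\cap E$.
Let $Z$ be the subset on which it is minimal.
Then $Z$ is compact and nonempty, and it consists of all points of $K$ of one type.

\emph{Step 2: uniform local approximation.}
Elements of $\cA$ whose jets form a basis at a point of $Z$ remain independent at nearby points of $Z$.
They remain a basis there, since $e$ is constant on $Z$.
The coefficients of the jets of $f$ in this basis are continuous.
By compactness, we can therefore choose $a_z\in\cA$ matching the jets of $f$ on $[z]$, for all $z\in Z$, within a bounded subset of a finite-dimensional subspace.
Taylor's theorem gives, as $\delta\to0$,
\begin{equation}\label{eq:taylor}
|\partial^\alpha(f-a_z)(w)|=o(\delta^{r-|\alpha|})\qquad\text{for }|\alpha|\le r,\quad \dist(w,[z])\le2\delta,
\end{equation}
uniformly in $z\in Z$ and $w$.

\emph{Step 3: cutoffs in $\cB$.}
Let $b\colon\R^k\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$.
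Let $\gamma>0$ be smaller than every positive difference of two subset sums of the $\omega_i$.
Let $\theta\colon\R\to[0,1]$ be smooth and supported in $(-\gamma,\gamma)$, with $\theta(0)=1$.
For $z\in Z$, define
\[
\beta_z(w)=\prod_{t\in\supp\nu_z}\theta\Bigl(\sum_i\omega_i\,b\Bigl(\frac{\Lambda_iw-t}{\delta}\Bigr)-\nu_z(\{t\})\Bigr).
\]
Then $\beta_z\in\cB$, and $|\partial^\alpha\beta_z|=O(\delta^{-|\alpha|})$ uniformly.
The distances between distinct atoms of $\nu_z$ are bounded below on $Z$.
So, for small $\delta$, the closed balls $B(t,2\delta)$ around the atoms are disjoint, and $\beta_z(w)=1$ whenever $\|w-z\|\le\delta$.

We claim that, for small $\delta$, the support of $\beta_z$ lies within distance $2\delta$ of $[z]$.
Suppose $\beta_z(w)\ne0$.
Then $\nu_w(B(t,2\delta))>\nu_z(\{t\})-\gamma$ for every atom $t$.
Both masses are subset sums, so $\nu_w(B(t,2\delta))\ge\nu_z(\{t\})$.
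The total masses agree, so equality holds for every $t$, and every $\Lambda_iw$ lies in one of the balls.
Hence there is a map $\tau$ with
\[
|\Lambda_iw-\Lambda_{\tau(i)}z|\le2\delta\ \text{ for all }i,\qquad \sum_i\omega_i\,\delta_{\Lambda_{\tau(i)}z}=\nu_z.
\]
If $D_\tau\notin\cD_0$, the distance from $\Lambda^\tau z$ to $\Lambda(V)$ has a positive lower bound on $Z$.
This is impossible for small $\delta$.
Thus $\tau\in J$ and $\|w-T_\tau z\|\le2\delta$, as claimed.

\emph{Step 4: gluing.}
Let $z_1,\dots,z_q$ be a maximal subset of $Z$ with mutual distances at least $\delta/2$.
For each $\tau\in J$, the points $T_\tau z_l$ are also $\delta/2$-separated.
By Step~3 and a volume comparison, each point lies in the supports of a number of the $\beta_{z_l}$ that is bounded independently of $\delta$.
Therefore the functions $\xi_l=\beta_{z_l}\prod_{j<l}(1-\beta_{z_j})\in\cB$ satisfy $|\partial^\alpha\xi_l|=O(\delta^{-|\alpha|})$.
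Now write
\[
f=\sum_l\xi_la_{z_l}+\sum_l\xi_l\,(f-a_{z_l})+f\prod_l(1-\beta_{z_l}).
\]
The first term lies in $\cA$.
The second tends to zero in $\cC^r$, by (\ref{eq:taylor}), the Leibniz rule and the bounded overlap.
The third satisfies the hypothesis of the lemma and is supported in the compact set $\{v\in K:\dist(v,Z)\ge\delta/2\}$, which has fewer types.
It lies in the closure of $\cA$ by induction.
Letting $\delta\to0$ proves the lemma.
\end{proof}

\section{Smooth Universality of Deep Networks}\label{app:deep}

\begin{proof}[Proof of Proposition~\ref{prop:saturation}]
Let $\cP_d$ be the polynomial features of depth $d$ for $M_1,M,M,\dots$.
They form an increasing chain of algebras, because $\id\in M$.
For $d\ge2$, $\cP_d$ contains $(\sum_xv_x^j)\one$ for every $j$, so it is a module over the symmetric polynomials in the entries of $v$.
The polynomial maps $V\to\R^X$ form a finitely generated module over this Noetherian ring.
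Hence $\cP_D=\cP(X)$ for some $D$.
For $d\ge D$, appending the layer $I$ yields the polynomial features $\cP_\inv(X)$, and appending $M'$ yields $\iota^\top\cP(X)$.
Now apply Lemma~\ref{lem:features}.
\end{proof}

Theorem~\ref{th:jets} therefore applies to $\cU^r_\inv(X)$ and $\cU^r_\eqv(X)$.

\begin{lemma}\label{lem:local}
Let $S\subset V$ be finite.
For every $T\in\cT(S)$ there is $F\in\cF(X)$ with $F(w+u)=T(w,u)$ for all $w\in S$ and all small $u$.
Moreover, if $v\approx w$, there is a permutation $\pi$ of $X$ with $(v,x)\approx(w,\pi x)$ for all $x$.
\end{lemma}

\begin{proof}
It suffices to realize the generators of $\cT(S)$.
For a color function, choose finitely many features that separate the colors occurring in $S\times X$.
Compose them with a smooth function that takes the required constant value near each of the finitely many resulting points.
For $\iota u$, apply to $\iota$ a smooth function that equals $t\mapsto t-t_0$ near each entry $t_0$ of the vectors $\iota w$, $w\in S$.

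For the last claim, take $S=\{v,w\}$, realize the indicator of a color, and sum its entries.
This is an invariant feature, so every color occurs equally often at $v$ and at $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
For $F\in\cF(X)$, every homogeneous Taylor term of $(w,u)\mapsto F(w+u)$ lies in $\cT(S)$.
This holds for $\iota$, since $w\mapsto\iota w$ is a color function, and it is preserved by $M$.
The Taylor terms of $\Theta(F_1,\dots,F_s)$ are sums of products of Taylor terms of the $F_j$ with multiples of $(\partial^\alpha\Theta)(F_1(w),\dots,F_s(w))$.
These coefficients are color functions, so the claim follows by induction.
Together with Theorem~\ref{th:jets}, it proves necessity.

Conversely, apply Lemma~\ref{lem:local} to $T=\sum_{j\le r}D^jf(w)[u,\dots,u]\,\one/j!$ and average the entries of the resulting feature.
This gives an invariant feature with the same $r$-jets as $f$ on $S$.
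In particular, $f$ is constant on separation classes, and hence invariant.
Invariant features lie in $\cU^r_\inv(X)$, so by Theorem~\ref{th:jets} their jets on $S$ are jets of networks.
A second application of that theorem gives $f\in\cU^r_\inv(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gradient}]
Since $(v,x)\approx(gv,gx)$, condition (iii) says that $\nabla f$ is equivariant and that its $x$-th entry respects $\rho_x$.
This is equivalent to (ii) by Theorem~\ref{th:jets} with $r=0$.

For (i)$\Rightarrow$(iii), we claim that $v\mapsto\iota\,DF(v)^\top H(v)$ lies in $\cF(X)$ for all $F,H\in\cF(X)$.
We use induction on the construction of $F$.
For $F=\iota$, the map is the filter $\iota\iota^\top$ applied to $H$.
For $F=\phi F_1+b$, it is $\iota\,DF_1^\top(\phi^\top H)$, and $\phi^\top$ is a filter.
For $F=\Theta(F_1,\dots,F_s)$, it is
\[
\sum_j\iota\,DF_j^\top\bigl(\partial_j\Theta(F_1,\dots,F_s)\cdot H\bigr),
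\]
with the product taken entry-wise.
This proves the claim.
Taking $F=a\one$ and $H=\one/|X|$ shows that $\iota\nabla a\in\cF(X)$ for every invariant feature $a$.
So invariant features satisfy (iii), and so do their $\cC^1$ limits.

For (iii)$\Rightarrow$(i), let $v\approx w$ and take $\pi$ from Lemma~\ref{lem:local}.
It preserves orbits, hence $X_0$, and $v_x=w_{\pi x}$ for $x\in X_0$.
Features remain features after rescaling the input, so $(tv,x)\approx(tw,\pi x)$ for all real $t$.
Therefore
\[
f(v)-f(0)=\int_0^1\sum_{x\in X_0}v_x\,\partial_xf(tv)\,dt=\int_0^1\sum_{x\in X_0}w_{\pi x}\,\partial_{\pi x}f(tw)\,dt=f(w)-f(0).
\]
Thus $f$ is constant on each separation class $S$, which gives the case $j=0$ of Proposition~\ref{prop:explicit}.
By (iii), $\kappa=\iota\nabla f$ is a color function on $S$.
The identity $Df(w)[u]\,\one=\one\one^\top(\kappa(w)\cdot\iota u)$ gives the case $j=1$.
\end{proof}

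\begin{proof}[Proof of Corollary~\ref{cor:levels}]
Part (i) is the case $r=0$ of Theorem~\ref{th:jets}.

In (ii), equivariant universality implies $\cC^1$-universality by Theorem~\ref{th:gradient}.
Conversely, let $X$ be $\cC^1$-universal, and let $(v,x)\approx(w,y)$ with $x,y\in X_0$.
Choose a smooth $f_0$ that equals $z\mapsto z_x$ near $v$ and vanishes near the other points of $Gv\cup Gw$.
The invariant function $f(z)=\sum_gf_0(gz)$ satisfies
\[
\partial_xf(v)\ge1,\qquad\partial_yf(w)=\#\{g:gw=v,\ gy=x\}.
\]
By Theorem~\ref{th:gradient} these numbers are equal, so such a $g$ exists.
Hence the classes of $\rho_x$ are the $G_x$-orbits, and every continuous equivariant map satisfies the condition of Theorem~\ref{th:jets} with $r=0$.

If $X$ is $\cC^r$-universal, the $r$-jet at $0$ of any invariant polynomial lies in the finite-dimensional space of $r$-jets of $\cP_\inv(X)$.
This algebra is stable under rescaling the input, so it contains the homogeneous parts of its elements.
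This proves the final assertion and the forward implication in (iii).
The converse holds because invariant polynomials are dense in $\cC^\infty_G(V)$, by averaging.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lift}]
Identify $X\times X_0^r$ with its copy in $Y$, and extend vectors on it by zero.
For $P\in\cP(X)$ and $t\in\R^r$, define
\[
P^t_{(x,y_1,\dots,y_r)}(v)=P_x\Bigl(v+\sum_it_ie_{y_i}\Bigr).
\]
Then $P^t\in\cP(Y)$.
Indeed, $\iota^t$ is an equivariant affine map.
The construction commutes with sums and products, turns biases into biases, and turns a filter $\phi$ into $\phi\otimes\id$.

Let $f\in\cC^r(V)\cap\cU^0_\inv(X)$.
Suppose that $(w,(x,\vec y))$ and $(w',(x',\vec y\,'))$ have the same color for $Y$.
Taking $P=a\one$ gives
\[
a\Bigl(w+\sum_it_ie_{y_i}\Bigr)=a\Bigl(w'+\sum_it_ie_{y'_i}\Bigr)\qquad\text{for all }a\in\cP_\inv(X),\ t\in\R^r.
\]
The same identity holds for $f$, which is a pointwise limit of such $a$.
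Differentiating it in $t_1,\dots,t_j$ shows that $\kappa_{(x,\vec y)}(w)=\partial_{y_1}\cdots\partial_{y_j}f(w)$ is a color function for $Y$, for each $0\le j\le r$.
Each map $u\mapsto(u_{y_i})_{(x,\vec y)}$ is a filter, and
\[
D^jf(w)[u,\dots,u]=\frac1{|X|\,|X_0|^{r-j}}\sum_{x,\vec y}\kappa_{(x,\vec y)}(w)\,u_{y_1}\cdots u_{y_j}.
\]
So $f$ satisfies the condition of Proposition~\ref{prop:explicit} for $Y$.
\end{proof}

\section{The Cost of Derivatives}\label{app:lower}

\subsection{Product Trees}

A network that only has to separate inputs may reuse a variable freely.
Each use, however, raises the order of vanishing in that variable, and derivatives detect this.
The following lemma keeps track of the uses.

Let $\Gamma\le G$ be abelian, let $v_0\in V$ be fixed by $\Gamma$, and let $W\subseteq V$ be a $\Gamma$-invariant subspace.
Choose a basis of the complex-valued linear forms on $W$ consisting of \emph{variables} $u$ with $u(\gamma w)=\chi(\gamma)u(w)$, for characters $\chi$ of $\Gamma$.
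Every monomial in the variables then has a character.
We write the group of characters additively.
A character is \emph{available} at a site $x\in X$ if it is trivial on $\Gamma_x$.
The characters available at $x$ form a subgroup.

A \emph{product tree} for a monomial is a rooted binary tree whose leaves are its factors, listed with multiplicity.
Each node carries the product of the leaves below it.
We require that the characters of the two children of any node be available at a common site.

\begin{lemma}\label{lem:trees}
\begin{enumerate}[label=(\roman*)]
\item For $P\in\cP(X)$ and $x\in X$, every nonconstant monomial occurring in $w\mapsto P_x(v_0+w)$ has a product tree.
\item Suppose that $\Gamma=G$, $v_0=0$ and $W=V$. If an invariant monomial has a product tree, then its real and imaginary parts lie in $\cP_\inv(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim holds for $\iota$.
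Sums and affine maps create no new nonconstant monomials.
A monomial of $P_xQ_x$ is the product of a monomial of $P_x$ and one of $Q_x$.
Both polynomials are $\Gamma_x$-invariant, so both characters are available at $x$.
If neither monomial is constant, we join their trees.

(ii) Let $\cP_x$ be the complex span of the $x$-th entries of polynomial features, which is an algebra.
A $G_y$-invariant linear form $u$ lies in $\cP_y$, as the equivariant map $v\mapsto\sum_gu(g^{-1}v)e_{gy}$ shows.
A $G_y$-invariant element of $\cP_x$ lies in $\cP_y$, as the filter $\sum_ge_{gy}e_{gx}^\top$ shows.
By induction along the tree, the monomial lies in some $\cP_x$.
Since it is invariant, the filter $\sum_g\one e_{gx}^\top$ finishes the proof.
\end{proof}

\subsection{Every Derivative Adds a Constraint}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
Put $t=r+1$ and $m=2t+2$.
Split $[m]$ into $H=\{1,\dots,t\}$ and its complement $B$, which has $t+2$ elements.
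Let
\[
G=\Bigl\{\gamma\in\{\pm1\}^m:\prod_i\gamma_i=1\Bigr\}
\]
act on $X_0=[m]\times\{\pm1\}$ by $\gamma(i,a)=(i,\gamma_ia)$.
Use the variables $s_i=v_{i,1}+v_{i,-1}$, which are invariant, and $u_i=v_{i,1}-v_{i,-1}$, which have character $\gamma\mapsto\gamma_i$.
Characters of $G$ correspond to subsets of $[m]$ modulo complementation.
The invariant ring is generated by the $s_i$, the $u_i^2$ and $\Pi=u_1\cdots u_m$.

Let $X$ consist of $X_0$, the orbit $G/\{\pm\one\}$, and the orbits $G/\{\gamma:\gamma_i=\gamma_j=1\}$ for $i\in H$ and $j\ne i$.
On $G/\{\pm\one\}$, the available characters are the sets of even size.
On the orbit of a pair, they are the subsets of $\{i,j\}$, modulo complementation.
The characters available at an input site are all available on the orbit of one such pair.

\emph{Universality in $\cC^{t-1}$.}
By Lemma~\ref{lem:trees}(ii), $\cP_\inv(X)$ contains the $s_i$, the $u_i^2$, and $\prod_{j\ne i}(u_iu_j)=u_i^{2t}\Pi$ for $i\in H$.
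So it contains $q=\sum_{i\in H}u_i^{2t}$ and $q\Pi$.
Let $\theta$ be smooth, compactly supported and equal to $1$ near $0$.
Then
\[
\Pi_\varepsilon=\frac{1-\theta(q/\varepsilon^{2t})}{q}\cdot q\Pi
\]
is an invariant feature.
The difference $\Pi-\Pi_\varepsilon$ has the form $\varepsilon^t\,g(u_1/\varepsilon,\dots,u_t/\varepsilon)\prod_{j\in B}u_j$, with $g$ a fixed smooth function of compact support.
It tends to zero in $\cC^{t-1}$.
The closed algebra $\cU^{t-1}_\inv(X)$ therefore contains all invariant polynomials, and equals $\cC^{t-1}_G(V)$.

\emph{Failure in $\cC^t$.}
Evaluate $\partial_{u_1}\cdots\partial_{u_t}$ at the point where $s=0$, $u_i=0$ on $H$, and $u_j=1$ on $B$.
This functional is continuous on $\cC^t$ and equals $1$ on $\Pi$.
If it is nonzero on an invariant monomial, that monomial involves no $s_i$ and has exponent $1$ at every index of $H$.
By invariance, it then has an odd exponent at every index of $B$.
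By Lemma~\ref{lem:trees}(i), it suffices to show that no such monomial has a product tree.

Suppose one does.
For a node, let $A$ be its set of indices with odd exponent, and let $d\le t$ be its degree in $u_1,\dots,u_t$.
We claim that every node satisfies
\begin{equation}\label{eq:claim}
|A\cap B|\le d\qquad\text{or}\qquad A=\{j\}\text{ for some }j\in B.
\end{equation}
A node satisfying (\ref{eq:claim}) has $|A\cap B|\le t$.
The complement of its set $A$ thus contains two elements of $B$, and is contained in none of our pairs.

Leaves satisfy (\ref{eq:claim}).
If both children of a node satisfy the inequality, then so does the node.
Otherwise, one child has $A=\{j\}$ with $j\in B$.
This set has odd size, so the common site may be taken in the orbit of a pair $\{i,j\}$ with $i\in H$.
By the preceding observation, the set of the other child is contained in $\{i,j\}$.
So is the set of the parent, and any node with $A\subseteq\{i,j\}$ satisfies (\ref{eq:claim}).
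This proves the claim.
But the root has $|A\cap B|=t+2$, a contradiction.
\end{proof}

\subsection{An Exponential Gap}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Let $G=\{(\gamma_0,\dots,\gamma_{p-1})\in\Z_p^p:\sum_i\gamma_i=0\}$.
It acts on $X_0=\{(i,j,a):0\le i<j<p,\ a\in\Z_p\}$ by adding $\gamma_i-\gamma_j$ to $a$.
With $\zeta=\exp(2\pi\sqrt{-1}/p)$, we identify its characters with the vectors $\chi\in\Z_p^p$ modulo $\one$, through $\gamma\mapsto\zeta^{\chi\cdot\gamma}$.
The variables are the Fourier coefficients
\[
u_{ij}^{(c)}(v)=\sum_a\zeta^{ca}v_{i,j,a}\qquad(c\in\Z_p),
\]
whose characters are $c(e_i-e_j)$.

\emph{A small $\cC^0$-universal backbone.}
Let $X$ consist of $X_0$ and the orbits $G/(\ker\chi\cap\ker\chi')$ for the pairs
\[
(\chi,\chi')=(e_i-e_j,\ e_j-e_l)\qquad\text{and}\qquad(\chi,\chi')=\Bigl(\sum_{i<l}(e_i-e_0),\ e_l-e_0\Bigr).
\]
There are $O(p^3)$ such orbits, each of size at most $p^2$.
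By Corollary~\ref{cor:levels}, we must show that $v\approx w$ implies $w\in Gv$.

Call a monomial \emph{admissible} if it is $1$ or has a product tree.
Its character is then available at some site, and its conjugate and its powers are admissible.
If $\mu$ and $\mu'$ are admissible with the same character, then $\mu\overline{\mu'}$ is admissible and invariant.
By Lemma~\ref{lem:trees}(ii), it takes the same value at $v$ and $w$.
In particular, $|\mu(v)|=|\mu(w)|$.

Call $\chi$ \emph{active} if it is the character of an admissible $\mu$ with $\mu(v)\ne0$.
By the above, $\lambda(\chi)=\mu(w)/\mu(v)$ does not depend on the choice of $\mu$, and $\lambda(0)=1$.
If two active characters are available at a common site, then their sum is active and $\lambda(\chi+\chi')=\lambda(\chi)\lambda(\chi')$.
In particular, multiples of active characters are active, and $\lambda(\chi)^p=1$.

Write $i\sim j$ if $e_i-e_j$ is active.
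The orbits of the first kind show that this is an equivalence relation.
They also show that some $\gamma\in\Z_p^p$ satisfies $\lambda(e_i-e_j)=\zeta^{\gamma_i-\gamma_j}$ whenever $i\sim j$.
If there are several classes, the size of any one of them is invertible modulo $p$.
We can then add a constant to $\gamma$ on that class to obtain $\sum_i\gamma_i=0$.
If there is a single class, the orbits of the second kind give
\[
\zeta^{\sum_i\gamma_i}=\prod_i\lambda(e_i-e_0)=\lambda(\one-pe_0)=\lambda(0)=1.
\]
In either case we may take $\gamma\in G$.
Every variable $u$ now satisfies $u(w)=u(\gamma v)$, both sides being zero if $u(v)=0$.
Hence $w=\gamma v$.

\emph{The lower bound.}
Let $Y$ be $\cC^{p-1}$-universal, and write $p=2h+1$.
For a permutation $\pi$ of $[h]$, consider
\[
\mu_\pi=\prod_{i=1}^hu_{0,i}^{(-2)}\;\prod_{i=1}^hu_{i,\,h+\pi(i)}^{(-1)}.
\]
Its degree is $p-1$, and its character is $\sum_i(e_i+e_{h+\pi(i)}-2e_0)=\one$, which is trivial.
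By Corollary~\ref{cor:levels}, its real part lies in $\cP_\inv(Y)$.
So $\mu_\pi$ has a product tree for $Y$.

Starting at the root, repeatedly pass to a child containing at least half of the current factors from the second product.
Stop when their number $\ell$ is at most $2h/3$.
Then $\ell>h/3$.
Let $A\subset[h]$ index these $\ell$ factors, and let $\chi\in\Z_p^p$ be the sum of the vectors $c(e_i-e_j)$ over all factors at this node.
For $i,j\in[h]$,
\[
\chi_{h+j}=\begin{cases}1&j\in\pi(A),\\0&j\notin\pi(A),\end{cases}
\qquad\qquad
\chi_i\in\begin{cases}\{-1,1\}&i\in A,\\\{0,2\}&i\notin A.\end{cases}
\]
Both $0$ and $1$ occur among the last $h$ entries, so the class of $\chi$ modulo $\one$ determines $\chi$.
Since $p\ge5$, it then determines both $A$ and $\pi(A)$.
A given character therefore arises from at most $\ell!\,(h-\ell)!\le2^{-h/3}h!$ permutations.

Thus at least $2^{h/3}$ different characters are available in $Y$.
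On an orbit $G/K$ exactly $|G/K|$ characters are available, so $|Y|\ge2^{h/3}$.
\end{proof}

\subsection{Invariant Graph Networks}

Part (i) of Theorem~\ref{th:graphs} follows from Theorem~\ref{th:lift}, since $[n]^k\times([n]^2)^r\cong[n]^{k+2r}$.

For the other parts, the \emph{color of a node} $i$ at $v\in\R^{n\times n}$ is the color of the site $(i,\dots,i)\in[n]^k$.
We call $v$ \emph{$k$-discrete} if its nodes have pairwise distinct colors.

\begin{lemma}\label{lem:discrete}
A continuous invariant function that is nonzero only at $k$-discrete inputs lies in $\cI^0_{k,n}$.
\end{lemma}

\begin{proof}
Let $v$ be $k$-discrete and $v\approx w$.
By Lemma~\ref{lem:local}, we can relabel $w$ so that each node has the same color at $v$ and at $w$.
The color of the input site $(i,j)$ determines its entry.
It also determines the colors of the nodes $i$ and $j$, because filters can copy their features to that site.
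So the permutation in Lemma~\ref{lem:local} fixes every input site, and $v=w$.
The separation class of a $k$-discrete input is therefore its orbit.
The function is constant on these classes and zero on all others, so Theorem~\ref{th:jets} applies with $r=0$.
\end{proof}

We use the multipedes of \citet{gurevich}, in the graph form of \citet{neuen}.

\begin{fact*}
For every $q$ there is a finite vertex-labelled graph with no nontrivial automorphism in which two distinct vertices satisfy the same formulas of first-order logic with counting quantifiers and $q$ variables.
\end{fact*}

\begin{proof}[Proof of Theorem~\ref{th:graphs}(ii)]
Take such a graph for $q=2k$, and encode it by its adjacency matrix with the labels on the diagonal.
At this input, the value of a feature at $x\in[n]^k$ depends only on the $2k$-variable formulas that $x$ satisfies.
This follows by induction on the feature.
A basic filter sums over the $k$-tuples having a prescribed equality pattern with $x$, and the number of those tuples satisfying a given formula can be expressed with $2k$ variables.
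(A sharper bound is given by \citealp{geerts}.)
Hence some $v\in\R^{n\times n}$ has trivial stabilizer and is not $k$-discrete.

Among all such matrices of this size, choose $v$ with the largest number of node colors.
Let $i\ne j$ be nodes of the same color.
By continuity, there is an open neighborhood $O$ of $v$, disjoint from its other translates, on which nodes of different colors at $v$ keep different colors.
If $w\in O$ and $w_{ii}\ne w_{jj}$, then $w$ has trivial stabilizer and more node colors than $v$.
By maximality, $w$ is $k$-discrete.

Let $b$ be a smooth bump function supported in $O$ and equal to $1$ near $v$.
Let $f$ be the sum of the translates of $w\mapsto b(w)(w_{ii}-w_{jj})$ under $S_n$.
Lemma~\ref{lem:discrete} gives $f\in\cI^0_{k,n}$.
However, $\partial_{ii}f(v)=1$ and $\partial_{jj}f(v)=-1$.
By Theorem~\ref{th:gradient}, $f\notin\cI^1_{k,n}$.
\end{proof}

For part (iii) we need a standard expansion estimate.

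\begin{lemma}\label{lem:expander}
Let $\varepsilon=1/(100e^6)$.
For every $N\ge7$ there are $7$-element sets $A_1,\dots,A_N\subseteq[N]$ such that the symmetric difference of any $s\le\varepsilon N$ of them has at least $3s$ elements.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly.
For $1\le s\le\varepsilon N$, the probability that some $s$ of them cover at most $5s$ points is at most
\[
\binom Ns\binom N{5s}\Bigl(\frac{5s}N\Bigr)^{7s}\le\Bigl(\frac{25e^6s}{N}\Bigr)^s\le4^{-s}.
\]
These probabilities sum to less than one.
For some choice, therefore, any $s\le\varepsilon N$ of the sets cover at least $5s$ points.
They have $7s$ incidences in total, so at least $2\cdot5s-7s=3s$ points are covered exactly once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:graphs}(iii)]
Let $N=\lfloor r/3\rfloor$, and take the sets of Lemma~\ref{lem:expander}.

\emph{The target.}
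Create nodes $(i,a)$ for $i\in[N]$ and $a\in\{\pm1\}$, and nodes $(j,b)$ for $j\in[N]$ and $b\in\{\pm1\}^{A_j}$.
There are $n=130N\le44r$ nodes.
Join $(j,b)$ to $(i,b_i)$ for every $i\in A_j$.
Let $v_0$ be the adjacency matrix, with diagonal entry $i$ at $(i,a)$ and $N+j$ at $(j,b)$.
Its stabilizer is $\Gamma=\{\pm1\}^N$, acting by $(i,a)\mapsto(i,\gamma_ia)$ and $(j,b)\mapsto(j,(\gamma_ib_i)_{i\in A_j})$.
The characters of $\Gamma$ are the subsets of $[N]$, added by symmetric difference.

Write $w[z]$ for the diagonal entry of $w$ at a node $z$, and set
\[
u_i(w)=\sum_aa\,w[(i,a)],\qquad y_j(w)=\sum_b\Bigl(\prod_{i\in A_j}b_i\Bigr)w[(j,b)].
\]
These forms vanish at $v_0$ and have characters $\{i\}$ and $A_j$.
They are coordinates on the span $W$ of their gradients, which is $\Gamma$-invariant.
Choose $\alpha_i\in\{1,2\}$ with the same parity as the number of sets $A_j$ containing $i$.
Then
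\[
\mu=\prod_{j=1}^Ny_j\prod_{i=1}^Nu_i^{\alpha_i}
\]
is $\Gamma$-invariant and has degree at most $3N\le r$.
Let $O$ be the open Euclidean ball of radius $1/4$ about $v_0$.
Multiply $\mu$ by a radial bump function supported in $O$ and equal to $1$ near $v_0$.
Summing the translates over $S_n/\Gamma$ gives a smooth invariant function $f$ that equals $\mu$ near $v_0$.

\emph{Order two suffices for values.}
Let $w\in O$ with $\mu(w)\ne0$.
Then every $u_i(w)$ is nonzero, so each node $(i,a)$ has a diagonal entry shared by no other node.
The indicator of its diagonal site is therefore the value at $w$ of a feature of order two.
So is the matrix $v_0$, obtained by smooth entry-wise rounding.
Copy the indicator along its column, multiply entry-wise by $v_0$, and put the row sums on the diagonal.
This shows that the color of a node $(j,b)$ determines whether it is adjacent to $(i,a)$.
Its color thus determines $b$, and its diagonal entry determines $j$.
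Hence $w$ is $2$-discrete, and $f\in\cI^0_{2,n}$ by Lemma~\ref{lem:discrete}.

\emph{Linear order is needed for derivatives.}
Suppose that $f\in\cI^r_{k,n}$.
The $r$-jets of $\cP_\inv([n]^k)$ at $v_0$ form a finite-dimensional space, so one of them is the jet of $f$.
By Lemma~\ref{lem:trees}(i), $\mu$ has a product tree.
The action of $\Gamma$ on a given site of $[n]^k$ involves at most $7k$ of the signs $\gamma_i$.
So every tree node has a character with at most $7k$ elements, and the character of the root is empty.

Put $q=\lfloor\varepsilon N/2\rfloor$, which is positive for large $r$.
We partition the leaves into pieces.
Repeatedly choose a lowest tree node that has at least $q$ unassigned $y$-leaves below it, and make all unassigned leaves below it one piece.
When this is no longer possible, let the remaining leaves form a last piece, attached to the root.
Each piece has at most $2q\le\varepsilon N$ $y$-leaves, and at most $N/q$ tree nodes are chosen.

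The character of a piece is the sum of the character of its tree node and those of the maximal previously chosen nodes in that subtree.
Each chosen node contributes to at most two pieces.
The sizes of the characters of all pieces therefore add up to at most $14kN/q$.

On the other hand, every $y_j$ occurs only once in $\mu$.
By Lemma~\ref{lem:expander}, a piece with $s$ $y$-leaves and $s'$ $u$-leaves has a character with at least $3s-s'$ elements.
Summing over the pieces gives a total of at least $3N-2N=N$.
Hence $k\ge q/14$.
For a suitable absolute constant $c>0$ and all large $r$, this exceeds $cr$.
\end{proof}

\end{document}
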